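# HOW MUCH SEPARATION DOES LABEL ADVICE NEED? STATISTICAL QUERY LOWER BOUNDS FOR GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label advice allows a uniform mixture of $k$ Gaussians in $\mathbb R^d$ to be learned to total variation error $\tilde O(\varepsilon)$ in polynomial time, provided that the separation $-\log(1-d_{\mathsf{TV}}(G_i,G_j))$ is $\Omega(\log(k/\varepsilon))$. We show that for statistical query (SQ) algorithms, the constant hidden in this condition cannot be less than $1$.

For every $\delta>0$, we construct uniform mixtures with separation $(1-\delta)\log k$, together with an oracle that mislabels at most an $\alpha$ fraction of each component. SQ density estimation on these instances needs $\exp(\Omega(\sqrt d))$ queries or tolerance $d^{-\Omega(\log(1/\varepsilon)/\log(1/\alpha))}$. This holds for $1/k\le\varepsilon\le\alpha^{1/c}$ and $\log^3k\le d\le\exp(k^c)$, where $c=c(\delta)>0$. A superpolynomial bound persists when the oracle returns two labels and one of them is always correct.

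For single-label oracles with sufficiently small error, algorithms match both the exponent and the constant. An improper learner attains the exponent, up to a constant factor, with no separation. Separation $(1+\delta)\log(k/\varepsilon)$ permits polynomial time.

## 1 INTRODUCTION

A uniform Gaussian mixture is a distribution $\mathcal D=\frac1k\sum_{i=1}^kG_i$, where each $G_i$ is a Gaussian on $\mathbb R^d$ with unknown mean and covariance. Density estimation asks for a hypothesis within total variation distance $\varepsilon$ of $\mathcal D$. Statistically, $\tilde O(kd^2/\varepsilon^2)$ samples always suffice (Ashtiani et al., 2020). Computationally, the problem is superpolynomially hard for SQ algorithms (Diakonikolas et al., 2017), even with uniform weights (Diakonikolas et al., 2025). The covariances matter, since location mixtures admit polynomial-time density estimation (Do & Dao, 2026).

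**Learning-augmented algorithms.** The paper *Learning-Augmented Learning of Gaussian Mixture Models*, henceforth [LA], avoids this hardness using an oracle that attaches a short list of possible labels to each sample. Define the *overlap* of two distributions and the *separation* of a mixture by
$$\mathrm{ov}(G,H)=1-d_{\mathsf{TV}}(G,H)=\int\min(G,H),\qquad \mathrm{sep}(\mathcal D)=\min_{i\ne j}\log\frac1{\mathrm{ov}(G_i,G_j)}.$$
Theorems 1.1 and 1.2 of [LA] give polynomial time for lists of constant size when $\mathrm{sep}(\mathcal D)=\Omega(\log(k/\varepsilon))$. Their Theorem B.2 needs no separation, but assumes single labels with error rate $\alpha\le\varepsilon$.

One might hope to remove both restrictions. Density estimation needs no separation statistically, and labels that are 99.9% correct already locate every component to small constant error.

**Earlier lower bounds.** Known examples do not rule out this hope. In the "parallel pancakes" of Diakonikolas et al. (2017; 2025), a rough estimate of one component exposes the hidden direction, so advice defeats them. The bounds of Moitra & Valiant (2010) and Regev & Vijayaraghavan (2017) concern parameter estimation. Moreover, the latter become superpolynomial only at separation $o(\log k)$ in the present units.

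### 1.1 OUR CONTRIBUTIONS

Throughout, write
$$M=\frac{\log(1/\varepsilon)}{\log(1/\alpha)}.$$

**Label oracles.** Our main result holds at every separation that is a constant factor below $\log k$.

**Theorem 1.1.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $k$. Let*
$$0<\alpha<\tfrac12,\qquad \tfrac1k\le\varepsilon\le\alpha^{1/c},\qquad \log^3k\le d\le\exp(k^c).$$
*There is a family of uniform $k$-mixtures on $\mathbb R^d$, each with separation at least $(1-\delta)\log k$ and with a label oracle of error rate $\alpha$, that has the following property. Any SQ algorithm that learns every member to total variation distance $\sqrt\varepsilon$ with probability $2/3$ makes $\exp(\Omega(\sqrt d))$ queries or uses tolerance at most $d^{-\Omega(M)}$. The implied constants depend only on $\delta$.*

The accuracy $\sqrt\varepsilon$ is weaker than the $\tilde O(\varepsilon)$ targeted in [LA]. The theorem also holds if the learner is given, for each $i$, a Gaussian within total variation distance $\alpha$ of $G_i$.

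**List oracles without errors.** One decoy per sample does almost as much damage as incorrect labels.

**Theorem 1.2.** *Under the hypotheses of Theorem 1.1 with $\alpha=1/\log^2(dk)$, the label oracle can be replaced by an error-free $2$-list oracle of precision $1/3$. The tolerance bound is then $d^{-\Omega(\log(1/\varepsilon)/\log\log(dk))}$.*

For example, take $d=k$ and $\varepsilon=k^{-\delta}$. The separation is then at least $(1-2\delta)\log(k/\varepsilon)$. The tolerance bound is $k^{-\Omega(\log k)}$ for any constant $\alpha$, and $k^{-\Omega(\log k/\log\log k)}$ for error-free lists. So for SQ algorithms, the hidden constant in Theorems 1.1 and 1.2 of [LA] must be at least $1$.

Theorem B.3 of [LA] is stated for constant $\alpha$ with no separation hypothesis, although its proof invokes a result that has one. Our theorem shows that no SQ algorithm can meet that statement as written.

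**Tightness.** For single labels, standard algorithmic tools match Theorem 1.1 in both respects.

**Theorem 1.3.** *Let $\mathcal D$ be a uniform $k$-mixture with a label oracle of error rate $\alpha$, and let $\varepsilon\le\alpha$. The following algorithms succeed with probability $0.9$.*

*(a) If $\alpha$ is below an absolute constant, one can compute an explicit function within $L^1$ distance $O(\varepsilon)$ of $\mathcal D$ using $\mathrm{poly}(k/\varepsilon)\cdot(2d)^{O(M)}$ time and samples. No separation is needed.*

*(b) If $\mathrm{sep}(\mathcal D)\ge(1+\delta)\log(k/\varepsilon)$ and $\alpha$ is below a constant depending on $\delta$, one can learn every component to error $\tilde O(\varepsilon)$ using $\mathrm{poly}(dk/\varepsilon)$ time and samples.*

Thus, in the range of Theorem 1.1, separation $0.99\log k$ improves the exponent by at most a constant factor over no separation. Also, the condition $\alpha\le\varepsilon$ in Theorem B.2 of [LA] can be relaxed to $\alpha\le\varepsilon^{\Omega(1)}$ if improper hypotheses are allowed. SQ algorithms cannot relax it further.

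**Techniques.** We use the hidden-direction method of Diakonikolas et al. (2017). Accurate labels reveal each component approximately, so the hidden direction can carry only small perturbations. All the separation must come from coordinates that the learner can see. We need the perturbations to cancel, to superpolynomial accuracy, even after conditioning on those coordinates.

We arrange the components into *combs* of thin parallel sheets. A rank-metric code supplies slopes for which different combs cross in almost all directions, giving overlap $k^{-1+\delta}$. Each comb contains nearly $k$ components, but its smoothly weighted sum has few significant frequencies. A pigeonhole argument, in the spirit of Regev & Vijayaraghavan (2017), then finds many disjoint collections of combs with nearly equal sums.

For the perturbations, the usual Gaussian quadrature has nodes of size $\sqrt m$ when it matches $m$ moments. For constant $\alpha$, this would cost a $\log\log(1/\varepsilon)$ factor in the exponent. We avoid the loss by decomposing a Gaussian with a stopped Brownian motion.

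## 2 MODEL

We identify distributions with their densities. The standard Gaussian density in any dimension is $\phi$, and $h_t$ is the orthonormal Hermite polynomial of degree $t$. Appendix A states the published results we use. The oracles are those of [LA].

**Definition 2.1** (Oracles). In a sample of $n$ points, let $X_i$ be the points drawn from $G_i$, and let $Y_i$ be the points that receive label $i$.

- A *label oracle with error rate $\alpha$* gives each point one label, so that $|X_i\cap Y_i|>(1-\alpha)\max(|X_i|,|Y_i|)$ for all $i$.
- An *error-free $\beta$-list oracle* gives each point at most $\beta$ labels, including the true one. It has *precision $1/3$* if $|Y_i|\le3|X_i|$ for all $i$.

Our algorithms tolerate adversarial oracles. Our lower bounds use only memoryless oracles, which draw the advice from a fixed conditional law given the point and its true label. These satisfy the conditions above with slack in expectation. By Chernoff bounds, they satisfy them with high probability once $n\ge Ck\log(k)/\alpha$.

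**Definition 2.2** (Statistical queries; Kearns, 1998). A query is a function $q(x,\text{advice})$ with values in $[-1,1]$. With tolerance $\tau$, the answer may be any number within $\tau$ of $\mathbb E\,q$. Queries may be adaptive, and the algorithm must succeed for all legal answers.

## 3 LOWER BOUNDS FOR LABEL AND LIST ORACLES

We state the ingredients here and prove them in Appendix C. The first provides separated Gaussians, divided into classes whose weighted sums almost coincide.

**Lemma 3.1** (Combs). *For every $\delta\in(0,1)$ there are $d_0\in\mathbb N$ and $c_0>0$ such that every sufficiently large $k$ admits an integer $L\ge k^{c_0}$ with the following property. For every $2\le J\le L$ there are Gaussians $F_1,\dots,F_k$ on $\mathbb R^{d_0}$, numbers $\lambda_i\in[0,1]$, and a partition $\mathcal C_1,\dots,\mathcal C_J$ of $[k]$ such that:*

1. *$\mathrm{ov}(F_i,F_{i'})\le k^{-(1-\delta)}$ for $i\ne i'$.*
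2. *At least half of the $\lambda_i$ are at least $1/2$.*
3. *The functions $S_{j,t}=\frac1k\sum_{i\in\mathcal C_j}\lambda_i^tF_i$ satisfy $\|S_{j,t}-S_{j',t}\|_1\le e^{-L}$ for all $j,j'$ and all integers $1\le t\le L$.*

For $g\sim\mathcal N(0,1)$, define
$$H_t(a,s)=\mathbb E\,(a+\mathrm i\sqrt s\,g)^t/\sqrt{t!}.$$
For $s<1$, this is the expectation of $h_t$ under $\mathcal N(a,1-s)$. It scales as $H_t(\lambda a,\lambda^2s)=\lambda^tH_t(a,s)$. The bounds $\|g\|_t\le\sqrt t$ and $t!\ge(t/e)^t$ give $|H_t|\le4^t$ on $[-1,1]\times[0,2]$.

**Lemma 3.2** (Bounded moment matching). *There is an absolute constant $C$ such that, for every even $m\ge2$, there are $J\in[2,C^m]$ pairs $(a_j,s_j)\in[-1,1]\times[0,2]$ whose averages $\gamma_t=\frac1J\sum_jH_t(a_j,s_j)$ satisfy*
$$\gamma_1=\dots=\gamma_{m-1}=0,\qquad|\gamma_m|\ge C^{-m}.$$

**The hard family.** Assume the hypotheses of Theorem 1.1 with $c$ sufficiently small, and set
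$$m=2\lfloor cM\rfloor,\qquad\rho=\alpha/16,\qquad\kappa=4\rho,\qquad\tau=4d^{-m/8}.$$
Then $\max(2,cM)\le m\le2c\log_2k$. Hence $m,J\le L$, and we may apply Lemma 3.1 with the $J$ of Lemma 3.2. Since $m\log d=o(L)$, we also have $Je^{-L}\le\tau/4$.

For $i\in\mathcal C_j$, let
$$P_i=\mathcal N\big(\rho\lambda_ia_j,\;1-\rho^2\lambda_i^2s_j\big).$$
Write $x=(y,\xi)\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}$. For a unit vector $v$, put $z=\langle v,\xi\rangle$ and define
$$G_i^v(x)=F_i(y)\,\phi(\xi)\,\frac{P_i(z)}{\phi(z)},\qquad\mathcal D_v=\frac1k\sum_iG_i^v.$$
Each $G_i^v$ is a Gaussian with $y$-marginal $F_i$. Taking marginals cannot decrease overlap, so $\mathrm{sep}(\mathcal D_v)\ge(1-\delta)\log k$.

We let $v$ range over a set $V$ of $\exp(\Omega(\sqrt d))$ unit vectors with $|\langle u,v\rangle|\le d^{-1/4}$ for distinct $u,v\in V$. Random unit vectors provide such a set.

Let $f=\frac1k\sum_iF_i$, $\pi_i=F_i/(kf)$, and $\mathcal D_0(x)=f(y)\phi(\xi)$. The $t$-th Hermite coefficient of $P_i/\phi$ is $c_{i,t}=(\rho\lambda_i)^tH_t(a_j,s_j)$, and $|c_{i,t}|\le\kappa^t$. Therefore
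$$\frac{\mathcal D_v}{\mathcal D_0}=1+\sum_{t\ge1}e_t(y)h_t(z),\qquad e_t=\sum_i\pi_ic_{i,t},\qquad|e_t|\le\kappa^t.\tag{1}$$
We have $fe_t=\rho^t\sum_jH_t(a_j,s_j)S_{j,t}$. With $S_t=\sum_jS_{j,t}$, Lemma 3.1 gives
$$\|fe_t-\rho^t\gamma_tS_t\|_1\le\kappa^tJe^{-L}\qquad(1\le t\le m).\tag{2}$$

The next lemma shows that a valid oracle can give advice that the learner could have sampled without knowing $v$.

**Lemma 3.3** (Simulating the advice). *Each $G_i^v$ is within total variation distance $\alpha/4$ of $F_i\otimes\phi$. Moreover:*

1. *$\mathcal D_v$ has a label oracle of error rate $\alpha$ whose output, conditioned on $x$, has law $\pi(y)$.*
2. *If $\alpha=1/\log^2(dk)$, then $\mathcal D_v$ has an error-free $2$-list oracle of precision $1/3$. Outside a set of $x$ of probability at most $\tau/4$, its output conditioned on $x$ is a pair of independent draws from $\pi(y)$.*

The mixtures are far apart, but a single query distinguishes few of them from $\mathcal D_0$.

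**Lemma 3.4.** *For distinct $u,v\in V$, we have $d_{\mathsf{TV}}(\mathcal D_u,\mathcal D_v)>2\sqrt\varepsilon$.*

**Lemma 3.5.** *For every $q:\mathbb R^d\to[-1,1]$, at most $12/\tau^2$ vectors $v\in V$ satisfy $|\mathbb E_{\mathcal D_v}q-\mathbb E_{\mathcal D_0}q|>3\tau/4$.*

**Proof of Theorems 1.1 and 1.2.** Given a query $q$, let $\bar q(x)$ be its average over one label drawn from $\pi(y)$, or over two independent labels in the list case. The function $\bar q$ does not depend on $v$. By Lemma 3.3, the true expectation of $q$ is within $\tau/4$ of $\mathbb E_{\mathcal D_v}\bar q$.

Answer each query with $\mathbb E_{\mathcal D_0}\bar q$ whenever this is legal, and exactly otherwise. Fix the random bits of an algorithm that makes $Q$ queries of tolerance at least $\tau$, and consider its run on the answers $\mathbb E_{\mathcal D_0}\bar q$. By Lemma 3.5, this is its actual run for all but $12Q/\tau^2$ vectors $v$. By Lemma 3.4, the output of this run is correct for at most one $v$.

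Averaging over $v$ and the random bits, success probability $2/3$ requires
$$12Q/\tau^2+1\ge\tfrac23|V|.$$
Since $m\le\log k\le d^{1/3}$, we have $\log(1/\tau)=o(\sqrt d)$, so $Q\ge\exp(\Omega(\sqrt d))$. Finally, $\tau\le d^{-cM/16}$ for large $k$.

The Gaussians $F_i\otimes\phi$ do not depend on $v$, so giving them to the learner changes nothing. $\square$

## CONCLUSION

For accurate single-label advice, the critical constant in the separation hypothesis of [LA] is $1$. Above it there is a polynomial-time algorithm. Below it, in the range of Theorem 1.1, SQ algorithms need exponent $\Omega(\log(1/\varepsilon)/\log(1/\alpha))$, which an improper learner attains with no separation.

Our lower bounds apply only to SQ algorithms. For lists of size two or more, we show that the constant is at least $1$, but we do not give an algorithm attaining it. We also leave open whether the $\log\log$ loss in Theorem 1.2 is necessary.

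## A PRELIMINARIES

We use three classical inequalities for a polynomial $P$ of degree at most $m$.

- **Markov:** $\sup_{[-1,1]}|P'|\le m^2\sup_{[-1,1]}|P|$.
- **Remez:** $\sup_I|P|\le(4|I|/|E|)^m\sup_E|P|$ for a measurable subset $E$ of an interval $I$.
- **Gaussian hypercontractivity:** $\|P\|_4\le3^{m/2}\|P\|_2$, in any dimension.

**Theorem A.1** (Erdős & Rado, 1960). *Any family of more than $h!(J-1)^h$ sets of size $h$ contains $J$ distinct sets whose pairwise intersections all coincide.*

**Theorem A.2** (Kane, 2015, Theorem 4). *Let $Q$ be a distribution on a compact interval $I$. Suppose that $\sup_IP\le K|\inf_IP|$ for every polynomial $P$ of degree at most $m$ with $\mathbb E_QP=0$. Then for every integer $n>m(K+1)$, there are $n$ points of $I$, possibly repeated, whose uniform distribution has the same first $m$ moments as $Q$.*

**Theorem A.3** (Diakonikolas et al., 2016). *Let $\eta$ be below an absolute constant. Given $\mathrm{poly}(d,1/\eta,\log(1/\zeta))$ samples from a Gaussian, of which an $\eta$ fraction are adversarially replaced, a polynomial-time algorithm finds a Gaussian within total variation distance $O(\eta\log^{3/2}(1/\eta))$ with probability $1-\zeta$.*

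**Theorem A.4** (Arbas et al., 2023). *If $\eta=d_{\mathsf{TV}}(\mathcal N(\mu,I+E),\mathcal N(0,I))$ is below an absolute constant, then $\|\mu\|+\|E\|_F=O(\eta)$.*

## B ALGORITHMS FOR LABEL ORACLES

**Lemma B.1.** *For each $q\ge2$ there is $\eta_q>0$ such that $\|\mu\|+\|E\|_F\le\eta_q$ implies $\mathbb E_\phi[(\mathcal N(\mu,I+E)/\phi)^q]\le2$.*

*Proof.* Diagonalize $E$. A coordinate with mean $a$ and variance $1+s$ contributes the factor
$$(1+s)^{(1-q)/2}\,(1-(q-1)s)^{-1/2}\exp\Big(\frac{q(q-1)a^2}{2(1-(q-1)s)}\Big).$$
The terms linear in $s$ cancel in the logarithm, so this factor is $\exp(O_q(a^2+s^2))$. Multiply over the coordinates. $\square$

Both algorithms start by estimating each component from its label class. With high probability, all $|X_i|$ lie in $(1\pm\alpha)n/k$. Pad or trim $Y_i$ to $n_0=\lfloor(1-\alpha)n/k\rfloor$ points. The result is an $O(\alpha)$-corruption of the first $n_0$ samples from $G_i$. Theorem A.3 gives Gaussians $\hat G_i$ with
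$$d_{\mathsf{TV}}(G_i,\hat G_i)=O(\alpha\log^{3/2}(1/\alpha))\quad\text{for all }i.\tag{3}$$

**Proof of Theorem 1.3(a).** We use low-degree regression. In coordinates where $\hat G_i$ is standard, write $G_i=\mathcal N(\mu,I+E)$. The Hermite coefficients of $G_i/\hat G_i$ have generating function $\exp(\langle\mu,u\rangle+u^\top Eu/2)$. Replacing $(\mu,E)$ by $(\sqrt R\mu,RE)$ therefore multiplies the degree-$t$ part by $R^{t/2}$.

Take $R=\alpha^{-1/2}$. By (3) and Theorem A.4, Lemma B.1 with $q=2$ applies to the rescaled Gaussian when $\alpha$ is small. So for $D=\lceil4M\rceil$, the part of $G_i/\hat G_i$ above degree $D$ has squared $L^2(\hat G_i)$ norm at most $2R^{-D}\le2\varepsilon^2$.

Put $\hat f=\frac1k\sum_i\hat G_i$ and $\hat\pi_i=\hat G_i/(k\hat f)$, and let
$$g=\mathcal D/\hat f=\sum_i\hat\pi_i\,G_i/\hat G_i.$$
As features, take the products $\chi=\hat\pi_ih$, where $h$ ranges over the orthonormal Hermite polynomials for $\hat G_i$ of degree at most $D$. There are $K\le k(d+1)^D$ features. Write $g_\theta$ for their linear combination with coefficients $\theta$.

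The true Hermite coefficients form a vector $\theta^*\in[-2,2]^K$. Jensen's inequality with weights $\hat\pi_i$ gives $\|g-g_{\theta^*}\|^2\le2\varepsilon^2$ and $\|g\|^2\le2$ in $L^2(\hat f)$. Furthermore,
$$\|g-g_\theta\|^2=\|g\|^2+\mathbb E_{\hat f}\,g_\theta^2-2\,\mathbb E_{\mathcal D}\,g_\theta.$$

Hypercontractivity gives $\mathbb E_{\hat f}\chi^4\le9^D$, and hence $\mathbb E_{\mathcal D}\chi^2\le2\cdot3^D$. By Chebyshev's inequality, $\mathrm{poly}(K,9^D,1/\varepsilon)$ fresh samples from $\hat f$ and $\mathcal D$ estimate every $\mathbb E_{\hat f}\chi\chi'$ and $\mathbb E_{\mathcal D}\chi$ to within $\varepsilon^2/K^2$.

Minimize the resulting convex quadratic over $[-2,2]^K$, to additive error $\varepsilon^2$. This gives $\theta$ with $\|g-g_\theta\|=O(\varepsilon)$, so $\|\mathcal D-\hat fg_\theta\|_1=O(\varepsilon)$. $\square$

**Proof of Theorem 1.3(b).** We relabel by likelihood, as in Diakonikolas et al. (2020), and track the exponent. Choose $q\ge2$ so that $b=1-1/q$ satisfies $(1+\delta)b^2\ge1$. For small $\alpha$, (3), Theorem A.4, Lemma B.1 and Hölder's inequality give
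$$G_i(A)\le2\hat G_i(A)^b,\qquad\hat G_i(A)\le2G_i(A)^b$$
for every event $A$.

Let $\omega=(\varepsilon/k)^{1+\delta}$ and $A=\{G_j\ge G_i\}$, where $j\ne i$. Then $G_i(A)+G_j(A^c)\le\omega$, so $\mathrm{ov}(\hat G_i,\hat G_j)\le4\omega^b$. Consequently,
$$G_i(\{\hat G_j\ge\hat G_i\})\le8\omega^{b^2}\le8\varepsilon/k.$$
Labeling fresh samples by $\arg\max_j\hat G_j(x)$ is therefore, with high probability, a label oracle of error rate $O(\varepsilon)$. Apply (3) to this oracle. $\square$

## C MISSING PROOFS FROM SECTION 3

### C.1 PROOF OF LEMMA 3.1

Let $b=\lceil48/\delta\rceil$ and $d_0=2b$. Let $L$ be the largest integer with $(2L^{20})^{b(b+25)}\le k$. Choose a prime $p\in[L^{20},2L^{20}]$ and put $N=p^b$. Then
$$N^{b+25}\le k=O(N^{b+25}),\qquad L=k^{\Omega(1)}.$$
Implied constants in this proof depend only on $b$. Call a quantity *negligible* if it is at most $L^{-L+O(1)}$. Multiplying by a fixed power of $k$ preserves negligibility.

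**Step 1: separated combs.** We use the rank-metric code of Delsarte (1978) and Gabidulin (1985). Consider the $\mathbb F_p$-linear maps
$$x\mapsto\sum_{j=0}^{22}\beta_jx^{p^j}\quad\text{on }\mathbb F_{p^b},\qquad\beta_j\in\mathbb F_{p^b}.$$
A nonzero polynomial of this form has at most $p^{22}$ roots. Writing the maps in a basis gives a set $\mathcal A$ of $p^{23b}$ matrices in $\{0,\dots,p-1\}^{b\times b}$. The difference of any two has a minor of order $b-22$ that is nonzero modulo $p$, and hence is a nonzero integer.

For $A\in\mathcal A$ and $n\in\{-N,\dots,N\}^b$, let $F_{A,n}$ be the law of $(u,w)$, where
$$u\sim\mathcal N(0,N^2I_b),\qquad w=Au+n+\zeta,\qquad\zeta\sim\mathcal N(0,L^{-2}I_b),$$
and $\zeta$ is independent of $u$.

The event $E=\{\|w-Au-n\|_\infty<1/2\}$ fails with negligible probability under $F_{A,n}$. It has negligible probability under $F_{A,n'}$ for $n'\ne n$.

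Now consider $F_{A',n'}$ with $A'\ne A$. Fix a nonzero minor of $A'-A$ as above, and condition on $\zeta$ and the coordinates of $u$ outside its columns. Then $E$ confines the remaining $b-22$ coordinates to a set of volume at most $1$. So $F_{A',n'}(E)\le(\sqrt{2\pi}N)^{-(b-22)}$.

Every pairwise overlap is therefore at most $N^{-(b-22)}$. For large $k$ this is at most $k^{-(1-\delta)}$, because $47/(b+25)<\delta$.

**Step 2: a weighted comb has few frequencies.** Let $\psi(x)=(1-x^{2L})^L$ on $[-1,1]$, and let $\psi=0$ elsewhere. Put $\lambda_n=\prod_{\ell=1}^b\psi(n_\ell/N)$. Write $\phi_\sigma$ for the centered Gaussian density with covariance $\sigma^2I$. For $1\le t\le L$,
$$\sum_n\lambda_n^tF_{A,n}(u,w)=\phi_N(u)\prod_{\ell=1}^bg_t\big(w_\ell-(Au)_\ell\big),\tag{4}$$
where
$$g_t(x)=\sum_{j\in\mathbb Z}\psi(j/N)^t\,\phi_{1/L}(x-j).$$
The Fourier transform of $g_t$ is
$$\hat g_t(\theta)=\Lambda_t(\theta)e^{-2\pi^2\theta^2/L^2},\qquad\Lambda_t(\theta)=\sum_j\psi(j/N)^te^{-2\pi\mathrm ij\theta},$$
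and $|\Lambda_t|\le3N$.

On $[-1,1]$, the function $\psi^t$ is a polynomial of degree at most $2L^3$, bounded by $1$, with zeros of order at least $L$ at $\pm1$. By Markov's inequality, its $(L-1)$-st derivative is $(4L^6)^L$-Lipschitz on all of $\mathbb R$. So the $L$-th differences of the sequence $\psi(j/N)^t$ are at most $(4L^6/N)^L$ in absolute value, and at most $3N$ of them are nonzero.

Let $\|\theta\|$ denote the distance from $\theta$ to $\mathbb Z$. Summing by parts $L$ times and using $|1-e^{2\pi\mathrm i\theta}|\ge4\|\theta\|$ gives
$$|\Lambda_t(\theta)|\le3N\Big(\frac{L^6}{N\|\theta\|}\Big)^L.\tag{5}$$

Set $B=p^2N$ and
$$\Theta=\{\theta\in B^{-1}\mathbb Z:\ |\theta|\le L^2,\ \|\theta\|\le L^7/N\}.$$
Poisson summation gives
$$\sum_{j\in\mathbb Z}g_t(x+jB)=\frac1B\sum_{\theta\in B^{-1}\mathbb Z}\hat g_t(\theta)e^{2\pi\mathrm i\theta x}.$$
For $|x|\le B/2$, the terms with $j\ne0$ have negligible sum. The terms with $\theta\notin\Theta$ also have negligible sum, by (5) and the Gaussian factor in $\hat g_t$. Thus, uniformly on $[-B/2,B/2]$, the function $g_t$ is negligibly far from a trigonometric polynomial $T_t$ with frequencies in $\Theta$. Its coefficients have modulus at most $3N/B\le1$.

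Let $\mathcal K=\{\|u\|_\infty\le LN,\ \|w\|_\infty\le B/4\}$. If $\|u\|_\infty\le LN$, then $\|Au\|_\infty\le bpLN\le B/8$. Hence every $F_{A,n}$ has negligible mass outside $\mathcal K$, and $\|w-Au\|_\infty\le B/2$ on $\mathcal K$. Since $\|g_t\|_\infty$ and the volume of $\mathcal K$ are $L^{O(1)}$, the function (4) is negligibly far in $L^1$ from
$$\mathbf 1_{\mathcal K}\,\phi_N(u)\,T_{A,t}(u,w),\qquad T_{A,t}=\prod_\ell T_t\big(w_\ell-(Au)_\ell\big).\tag{6}$$

The frequencies of $T_{A,t}$ are the distinct vectors $(-A^\top\theta,\theta)$ with $\theta\in\Theta^b$. Because $A$ is an integer matrix, every coordinate of such a vector has the form $j+j'/B$, with integers $|j|\le bpL^2$ and $|j'|\le bp^3L^7$. There are at most $p^5$ such numbers. So all the $T_{A,t}$ have their frequencies in one common set of size at most $p^{10b}$, and their coefficients have modulus at most $1$.

**Step 3: collections with nearly equal sums.** Associate to $A$ the vector of real and imaginary parts of the coefficients of $T_{A,1},\dots,T_{A,L}$. It has at most $2Lp^{10b}$ coordinates.

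Let $h=p^{11b}$. For each $h$-element subset of $\mathcal A$, sum the associated vectors and round every coordinate to a multiple of $L^{-L}$. The number of possible outcomes is at most
$$(L^{2L})^{2Lp^{10b}}\le2^h.$$
There are at least $(p^{23b}/h)^h=(hN)^h$ subsets. So at least $(hN/2)^h>h!(J-1)^h$ of them share an outcome.

Apply Theorem A.1 to these subsets and remove the common intersection. This leaves disjoint nonempty sets $\mathcal A_1,\dots,\mathcal A_J$. For each $t\le L$, the sums $\sum_{A\in\mathcal A_j}T_{A,t}$ differ negligibly in supremum norm as $j$ varies. By (6), the functions
$$\sum_{A\in\mathcal A_j}\sum_n\lambda_n^tF_{A,n}$$
differ negligibly in $L^1$. For $A\in\mathcal A_j$, assign $F_{A,n}$ to class $j$, with the number $\lambda_n$.

**Step 4: exactly $k$ components.** So far we have $k_0\le N^{23}(2N+1)^b\le k/N$ components. Take $\lfloor k/k_0\rfloor$ translated copies of this configuration. Add fewer than $k_0$ further Gaussians, with $\lambda_i=0$ and arbitrary classes, to reach $k$. Placing the copies and the extra Gaussians far enough apart preserves item 1. Item 3 holds because negligible quantities are below $e^{-L}$ for large $L$.

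If $\|n\|_\infty\le(1-\frac1{4b})N$, then $\lambda_n\ge1-bL(1-\frac1{4b})^{2L}\ge\frac12$. Such components make up at least a $\frac34-o(1)$ fraction of the total, which proves item 2. $\square$

### C.2 PROOF OF LEMMA 3.2

Let $W$ be a standard Brownian motion, and let $\sigma$ be its exit time from $(-1,1)$. Let $T$ be the median of $\sigma$. Since $\mathbb E\sigma=1$, we have $T\le2$.

Let $Q_1$ be the law of $\sigma$ given $\sigma\le T$, and let $Q_2$ be the law of $W_T$ given $\sigma>T$. These laws live on $[0,T]$ and $[-1,1]$ and have continuous densities. So there are fixed intervals $I_1,I_2$ on which the respective densities exceed an absolute constant $c_1>0$.

The process $H_t(W_s,s)$ is a martingale in $s$. Optional stopping at $\min(\sigma,T)$, together with symmetry, gives for $t\ge1$
$$\tfrac14\,\mathbb E_{s\sim Q_1}\big[H_t(1,s)+H_t(-1,s)\big]+\tfrac12\,\mathbb E_{a\sim Q_2}H_t(a,T)=0.\tag{7}$$

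Let $n=m/2$. Let $\mathcal L_n$ be the Legendre polynomial of degree $n$ transported to $I_1$, so that $|\mathcal L_n|\le1$ there. Add $\frac{c_1}2\mathcal L_n\mathbf 1_{I_1}$ to the density of $Q_1$. The result is a probability distribution $Q_1'$ with density at least $c_1/2$ on $I_1$.

The polynomial $H_t(\pm1,s)$ has degree at most $\lfloor t/2\rfloor$ in $s$. By orthogonality, (7) remains true with $Q_1'$ in place of $Q_1$ for $t<m$. For $t=m$, the coefficient of $s^n$ is $(-1)^n(m-1)!!/\sqrt{m!}$ for both signs. The left side of (7) then has absolute value
$$\frac{c_1}4\cdot\frac{(m-1)!!}{\sqrt{m!}}\cdot\frac{|I_1|^{n+1}(n!)^2}{(2n+1)!}\ge C^{-m}.$$

It remains to make the weights equal. As in Diakonikolas et al. (2025), we use Theorem A.2. Let $P$ be a polynomial of degree at most $m$ with mean zero under $Q_1'$, scaled so that $\inf_{[0,T]}P=-1$. Then $P+1$ is nonnegative with mean $1$, so it is $O(1)$ on at least half of $I_1$. Remez's inequality gives $\sup_{[0,T]}P\le2^{O(m)}$. The same argument applies to $Q_2$.

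Hence, for some $n_1=2^{O(m)}$, there are $n_1$ points $s$ matching $m$ moments of $Q_1'$ and $2n_1$ points $a$ matching $m$ moments of $Q_2$. The $J=4n_1$ pairs $(\pm1,s)$ and $(a,T)$ prove the lemma. $\square$

### C.3 REMAINING PROOFS

**Proof of Lemma 3.3.** Since $|c_{i,t}|\le\kappa^t$, we have $\|P_i/\phi-1\|_{L^2(\phi)}\le2\kappa$. Hence $d_{\mathsf{TV}}(P_i,\phi)\le\kappa=\alpha/4$, which proves the first assertion.

Put $\bar P_y=\sum_i\pi_i(y)P_i$ and $r_i=P_i(z)/\bar P_y(z)$. Given $x$, the true label $I$ equals $i$ with probability $\pi_ir_i$. To specify an oracle, it suffices to specify a joint law of $I$ and the advice, given $x$, with this marginal for $I$.

*Single labels.* Given $x$, couple $I$ optimally with $\ell\sim\pi(y)$. Then $\Pr[I=i]=\Pr[\ell=i]=1/k$, and
$$\Pr[I=\ell=i]=\frac1k\,\mathbb E_{y\sim F_i}\,\mathrm{ov}(P_i,\bar P_y)\ge\frac{1-2\kappa}k=\frac{1-\alpha/2}k.$$

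*Two labels.* Write $P_i=\mathcal N(\mu,1-s)$, where $|\mu|\le\rho$ and $s\le2\rho^2$. If $|z|\le1/\alpha$, then $\rho|z|\le1/16$, so
$$\Big|\log\frac{P_i(z)}{\phi(z)}\Big|=\Big|\frac{2\mu z-\mu^2-sz^2}{2(1-s)}-\frac12\log(1-s)\Big|\le0.1.$$
In particular, $|r_i-r_j|\le1$ for all $i,j$.

For such $x$, draw $\ell,\ell'$ independently from $\pi(y)$. Set $I=\ell$ with probability $(1+r_\ell-r_{\ell'})/2$, and set $I=\ell'$ otherwise. Since $\sum_j\pi_jr_j=1$,
$$\Pr[I=i\mid x]=\pi_i\sum_j\pi_j(1+r_i-r_j)=\pi_ir_i.$$
So $I$ has the correct law, and it always lies in $\{\ell,\ell'\}$.

If $|z|>1/\alpha$, output the true label. This event has probability at most $2\exp(-\log^4(dk)/4)$, which is below both $\tau/4$ and $1/(2k)$. Each label is therefore listed with probability at most $2.5/k$, which gives the claimed precision. $\square$

**Proof of Lemma 3.4.** Let $\bar e=\int fe_m$. Item 2 of Lemma 3.1 gives $\int S_m\ge2^{-m-1}$. By (2), and since $m=O(\log k)$,
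$$|\bar e|\ge\rho^m\big(C^{-m}2^{-m-1}-4^mJe^{-L}\big)\ge\rho^m2^{-O(m)}.$$

Let $h=h_m(\langle v,\xi\rangle)$. By (1), $\mathbb E_{\mathcal D_v}h=\bar e$ and $\mathbb E_{\mathcal D_u}h=\langle u,v\rangle^m\bar e$. These differ by at least $|\bar e|/2$.

The likelihood ratios in (1) have $L^2(\mathcal D_0)$ norm at most $2$. So hypercontractivity gives $\mathbb Eh^2\le2\cdot3^m$ under both mixtures. By Cauchy–Schwarz,
$$\frac{\bar e^2}4\le\int h^2(\mathcal D_u+\mathcal D_v)\cdot\|\mathcal D_u-\mathcal D_v\|_1\le8\cdot3^m\,d_{\mathsf{TV}}(\mathcal D_u,\mathcal D_v).$$
Thus the distance is at least $\alpha^{C_1m}\ge\varepsilon^{2cC_1}$ for an absolute constant $C_1$. For small $c$, this is at least $\varepsilon^{1/4}$, which exceeds $2\sqrt\varepsilon$ because $\varepsilon\le2^{-1/c}$. $\square$

**Proof of Lemma 3.5.** We use the pairwise-correlation argument of Feldman et al. (2017) and Diakonikolas et al. (2017). Work in $L^2(\mathcal D_0)$, and let
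$$R_v=\sum_{t\ge m}e_t(y)\,h_t(\langle v,\xi\rangle).$$
Since $\gamma_t=0$ for $1\le t<m$, equations (1) and (2) give
$$\big|\mathbb E_{\mathcal D_v}q-\mathbb E_{\mathcal D_0}q-\langle q,R_v\rangle\big|\le Je^{-L}\le\tau/4.$$
Also,
$$\langle R_u,R_v\rangle=\sum_{t\ge m}\mathbb E_f[e_t^2]\,\langle u,v\rangle^t.$$
This is at most $1$ when $u=v$. Otherwise its absolute value is at most $d^{-m/4}=\tau^2/16$.

Let $U=\{v\in V:\langle q,R_v\rangle>\tau/2\}$. Since $\|q\|\le1$,
$$\frac{|U|^2\tau^2}4\le\Big\|\sum_{v\in U}R_v\Big\|^2\le|U|+\frac{|U|^2\tau^2}{16}.$$
Hence $|U|\le6/\tau^2$. Applying the same bound to $-q$ completes the proof. $\square$
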